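# Steepest Descent Avoids Strict Saddles Exactly for Elliptic Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a randomly initialized optimizer still avoid saddle points when its steps are measured in a non-Euclidean norm? The classical proof for gradient descent linearizes the update at the saddle, which is not possible for sign descent, spectral descent or their relatives. We answer the question for every norm in dimension at least two. Steepest descent with small steps almost surely avoids the strict saddles of all $C^2$ objectives if and only if the squared norm is both smooth and strongly convex. Among the $\ell_p$ and Schatten-$p$ norms, only $p=2$ qualifies. For the spectral norm, we construct a single quartic polynomial whose strict saddle attracts an open set of initializations of nuclear-norm-scaled Muon, for every learning rate, momentum and weight decay. The trapped iterates converge at rate $\Theta(1/k)$. This rate is sharp: for small steps and well-conditioned gradients, spectral descent converges to a strict saddle at rate $o(1/k)$ only from a null set.

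## 1 Introduction

Many guarantees in non-convex learning have two steps. A landscape analysis shows that every undesirable critical point is a strict saddle. A dynamical theorem then shows that a randomly initialized optimizer does not converge to such a point. For gradient descent, the second step is due to Lee et al. (2016) and Panageas and Piliouras (2017), and it covers every $C^2$ objective with Lipschitz gradient.

Training increasingly relies on other geometries. Sign descent, a common model for Adam, is steepest descent in the $\ell_\infty$ norm. Spectral descent (Carlson et al., 2015), which underlies Muon (Jordan et al., 2024), is steepest descent in the spectral norm (Bernstein and Newhouse, 2024). These methods apply a homogeneous nonlinear map to the gradient. Unless the norm comes from an inner product, this map has no derivative at zero, so the stable manifold theorem does not apply.

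*For which norms does steepest descent avoid strict saddles?* To our knowledge, this was open even for the $\ell_p$ norms. We show that the missing derivative is harmless by itself. Avoidance is decided by the curvature of the unit sphere, which must be bounded both above and below. We call such norms elliptic.

**Contributions.**

- **A characterization of saddle avoidance.** A norm avoids strict saddles if and only if it is elliptic (Theorem 4.1).
- **Failure in the standard geometries.** The $\ell_p$ and Schatten-$p$ norms fail for all $p\ne2$. Outside the smallest dimensions, they fail under every tie-breaking rule (Theorem 4.2, Corollary 4.3).
- **A polynomial trap for Muon.** One coercive quartic traps the spectral flow, spectral descent and its momentum variant (Theorem 4.4).
- **A sharp limit on trapping.** If only the smoothness of the dual norm is retained, trapping is necessarily slow, with threshold rate $1/k$ (Theorem 4.5). In particular, nondegenerate saddles are avoided for $1<p\le2$.

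## 2 Related work

**Saddle avoidance.** Lee et al. (2019) extend the gradient descent result to mirror, coordinate and manifold descent. Later work covers ReLU networks (Cheridito et al., 2024), randomized coordinates (Chen et al., 2025), smooth nonlinear preconditioners (Bodard and Patrinos, 2025), and line searches and varying steps (Muşat and Boumal, 2025; 2026). These arguments compare the update near the saddle with linear maps. Murray et al. (2019) treat Euclidean normalized gradient flow, which has the same orbits as gradient flow. Neither approach covers a general norm.

**Steepest descent and Muon.** Long et al. (2026) and Rhee et al. (2026) describe settings in which Muon leaves saddles faster than other optimizers. Parshakova et al. (2026) show that Muon can fail to converge on convex Lipschitz objectives. Closest in form to our result, Zaika and Shumaylov (2026) answer a question of Islamov et al. (2026) by characterizing inner-product norms through an almost-everywhere stability threshold. Their setting is large steps on convex quadratics, and they also use the singular Hessian of the squared nuclear norm. We study small steps at saddles, where a larger class of norms behaves well.

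**Tools from dynamical systems.** Our positive results use an indefinite quadratic form on pairs of orbits, an idea that goes back to Lewowicz (1980). Muşat and Boumal give an example in which a large gradient step maps an open set onto a saddle (2025, Remark 6), and one in which a product of unstable matrices vanishes (2026, Remark 2.7). We obtain effects of both kinds from the norm, at arbitrarily small steps. Creating a sink by perturbing derivatives along an orbit follows Franks (1971) and Mañé (1982). Our polynomial example combines pole placement with a weighted blow-up. Achour et al. (2025) use blow-ups to prove avoidance for gradient flow.

## 3 Background: steepest descent and strict saddles

We write $|\cdot|$ for the Euclidean (Frobenius) norm on parameters and for the induced norm on linear maps. Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual $\|\cdot\|_*$. Define
$$\Psi(g)=\tfrac12\|g\|_*^2,\qquad T(g)=\partial\Psi(g)=\operatorname*{argmax}_v\left\{\langle g,v\rangle-\tfrac12\|v\|^2\right\}.$$
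The duality map $T$ satisfies $T(tg)=tT(g)$ for real $t$, and $\langle g,v\rangle=\|g\|_*^2=\|v\|^2$ for $v\in T(g)$. A *run* of steepest descent with learning rate $\eta>0$ is a sequence with
$$x_{k+1}\in x_k-\eta\,T(\nabla f(x_k)).\tag{1}$$
If the norm is strictly convex, then $T$ is single-valued and $x_0$ determines the run.

**Example 3.1.** For the $\ell_\infty$ norm, $T(g)=\|g\|_1\operatorname{sign}(g)$ when no coordinate vanishes. For the spectral norm and $G$ of full column rank, $T(G)=\|G\|_{\rm nuc}\operatorname{polar}(G)$, where $\operatorname{polar}(G)=G(G^\top G)^{-1/2}$.

A *strict saddle* is a critical point whose Hessian has a negative eigenvalue.

**Definition 3.2.** A norm *avoids strict saddles* if there is $c>0$ with the following property. Whenever $f\in C^2(\mathbb R^d)$ has an $L$-Lipschitz gradient and $\eta L<c$, the set of $x_0$ from which some run converges to a strict saddle is Lebesgue null.

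The Euclidean norm has this property with $c=1$ (Lee et al., 2019).

**Definition 3.3.** A norm is *elliptic* if $\frac12\|\cdot\|^2$ is strongly convex and has a Lipschitz gradient. By convex duality, this is equivalent to $T$ being single-valued and satisfying, for some $\Lambda,\mu>0$,
$$|T(g)-T(g')|\le\Lambda|g-g'|,\qquad \langle T(g)-T(g'),g-g'\rangle\ge\mu|g-g'|^2 .$$

The second inequality is called strong monotonicity. The norm $(\|x\|_4^2+|x|^2)^{1/2}$ is an elliptic norm that does not come from an inner product.

## 4 Theory: elliptic norms and saddle traps

**The characterization.**

**Theorem 4.1.** A norm on $\mathbb R^d$, $d\ge2$, avoids strict saddles if and only if it is elliptic. In that case one can take $c=1/\Lambda$.

Proof. For elliptic norms, an indefinite quadratic form separates nearby runs (Appendix A). If $T$ is not Lipschitz, one step can map a set of positive measure into a hyperplane of points that converge to strict saddles (Appendix B). If $T$ is Lipschitz but not strongly monotone, vanishing changes of the Hessian along a run can make that run attracting (Appendix C). $\square$

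The saddles may be degenerate and non-isolated. When $T$ is set-valued, Definition 3.2 permits unfavorable tie-breaking. The next result shows that the standard non-strictly convex norms fail regardless of ties.

**Theorem 4.2.** Consider a polyhedral norm on $\mathbb R^d$ with $d\ge3$, or the spectral or nuclear norm on $\mathbb R^{m\times n}$ with $m\ge n\ge2$ and $m\ge3$. For all $\eta,L>0$, there are a $C^2$ function with $L$-Lipschitz gradient and a nonempty open set from which every run converges to the same strict saddle.

Proof. See Appendix C. $\square$

**Corollary 4.3.** In these dimensions, consider the $\ell_p$ or Schatten-$p$ norm with $p\in[1,\infty]\setminus\{2\}$. For all $\eta,L>0$, there are a $C^2$ function with $L$-Lipschitz gradient and a set of positive measure from which every run converges to a strict saddle.

Proof. Theorem 4.2 covers $p=1$ and $p=\infty$. For $1<p<\infty$, runs are unique and the space contains an isometric copy of the $\ell_p$ plane. The even function $\frac12\|(1,t)\|_p^2-\frac12$ is asymptotic to $|t|^p/p$, whereas ellipticity would make it of order $t^2$. Hence the constructions for Theorem 4.1 apply. $\square$

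**A polynomial trap.** The general constructions give $C^2$ objectives. For the spectral norm, the failure already occurs for polynomials. We consider Muon with nuclear-norm scaling, called regularized Muon by Parshakova et al. (2026), and add decoupled weight decay:
$$M_k=\beta M_{k-1}+(1-\beta)\nabla f(X_k),\qquad X_{k+1}=X_k-\eta\|M_k\|_{\rm nuc}\big(\operatorname{polar}(M_k)+\alpha X_k\big).\tag{2}$$
Here $M_{-1}=0$. For $\beta=\alpha=0$ this is Eq. (1).

**Theorem 4.4.** Let $m>n\ge2$. There is a coercive polynomial $f$ of degree four on $\mathbb R^{m\times n}$, with a strict saddle at $0$, such that:

1. For all $\eta>0$, $\beta\in[0,1)$ and $\alpha\ge0$, there is a nonempty open set of $X_0$ from which Eq. (2) converges to $0$ with $|X_k|=\Theta(1/k)$. All gradients and momenta along these runs have condition number at most $2$.
2. The flow $\dot X=-\operatorname{polar}(\nabla f(X))$ reaches $0$ in finite time from a nonempty open set.

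Proof. The polar factor ignores the singular values of the gradient. The corresponding directions move only at second order, through the rotation of the singular vectors. We choose $f$ so that this rotation acts as a stabilizing feedback. (Full proof in Appendix D.) $\square$

**Trapping is slow.** We now drop strong monotonicity. Let $\mathcal C$ be a set on which $\Psi$ is differentiable and
$$\Psi(g+h)\le\Psi(g)+\langle T(g),h\rangle+\tfrac\Lambda2|h|^2\qquad\text{for all }g\in\mathcal C,\ h\in\mathbb R^d.\tag{3}$$
If $T$ is $\Lambda$-Lipschitz, we can take $\mathcal C=\mathbb R^d$. This includes the $\ell_p$ and Schatten-$p$ norms for $1<p\le2$, whose squares are strongly convex (Ball et al., 1994).

For the spectral norm, we can take $\mathcal C=\{G:\sigma_1(G)\le K\sigma_n(G)\}$ for any $K$, with $\Lambda$ depending on $K$. Indeed, $\Psi$ is 2-homogeneous and is smooth near the compact set $\mathcal C\cap\{|G|=1\}$.

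**Theorem 4.5.** Assume Eq. (3). Let $f$ have an $L$-Lipschitz gradient and a locally Lipschitz Hessian, and let $\eta\Lambda L<1$. Consider the runs whose gradients all lie in $\mathcal C$ and which satisfy $|x_k-x_\infty|=o(1/k)$ for some strict saddle $x_\infty$. Their initial points form a null set.

Proof. Hardy's inequality absorbs the variation of the Hessian into the decrease of the quadratic form. (Full proof in Appendix A.) $\square$

The rate $o(1/k)$ cannot be replaced by $O(1/k)$. To see this, cut off the quartic of Theorem 4.4 outside a ball, take $\beta=\alpha=0$, and choose $\eta$ small. The trapped runs of Appendix D stay in an arbitrarily small ball, so the cutoff does not affect them.

**Corollary 4.6.** Let $T$ be $\Lambda$-Lipschitz, and let $f$ and $\eta$ be as in Theorem 4.5. Suppose that near each strict saddle $x^*$ we have $f(x)-f(x^*)\le C|\nabla f(x)|^2$ for some $C$. Then the initial points that converge to strict saddles form a null set. This applies to nondegenerate and Morse–Bott saddles.

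Proof. By Eq. (4) below, $|T(g)|^2\le\Lambda\|g\|_*^2$. The descent lemma then gives $f(x_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|_*^2$. If $x_k\to x^*$, the nonnegative gap $f(x_k)-f(x^*)$ therefore decays geometrically. So do the steps and $|x_k-x^*|$, and Theorem 4.5 applies. $\square$

## 5 Discussion

Saddle avoidance extends from gradient descent to exactly the elliptic norms. A strict saddle landscape alone therefore does not guarantee that sign descent or spectral descent finds a local minimizer. The characterization also provides a remedy. For any norm and $\varepsilon>0$, the map $(T^{-1}+\varepsilon I)^{-1}+\varepsilon I$ is the duality map of an elliptic norm, and this norm tends to the original one as $\varepsilon\to0$.

Our counterexamples are worst-case objectives, and we make no claim about how often such traps occur in training. Theorem 4.4 concerns exact polar factors and steps that scale with the momentum. It does not cover fixed-length steps, Newton–Schulz approximations or gradient noise. We also leave open whether spectral descent can be trapped at a nondegenerate saddle through increasingly ill-conditioned gradients.

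## A Avoidance through an indefinite quadratic form

This appendix proves sufficiency in Theorem 4.1 and proves Theorem 4.5. Assume Eq. (3) and put $\kappa=1/(\eta\Lambda)>L$. All runs below have their gradients in $\mathcal C$.

For $g,g'\in\mathcal C$, the function $\Psi-\langle T(g'),\cdot\rangle$ is minimized at $g'$. Compare this minimum with the value at $g-(T(g)-T(g'))/\Lambda$ using Eq. (3), exchange $g$ and $g'$, and add. This gives the standard cocoercivity inequality
$$\langle g-g',T(g)-T(g')\rangle\ge|T(g)-T(g')|^2/\Lambda.\tag{4}$$

For two runs $x_k,x_k'$, write
$$\delta_k=x_k-x_k',\qquad\Delta_k=\delta_{k+1}-\delta_k,\qquad A_k=\int_0^1\nabla^2f(x_k'+t\delta_k)\,dt .$$

**Lemma A.1.** Let $A$ be symmetric with $|A|\le3\kappa/2$, and let $Q(\delta)=\langle\delta,A\delta\rangle$. Then
$$Q(\delta_{k+1})-Q(\delta_k)\le-\frac\kappa4|\Delta_k|^2+\frac4\kappa|A-A_k|^2|\delta_k|^2 .$$

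Proof. The two gradients differ by $A_k\delta_k$, so Eq. (4) gives $\langle A_k\delta_k,\Delta_k\rangle\le-\kappa|\Delta_k|^2$. The left side of the claim equals
$$2\langle A_k\delta_k,\Delta_k\rangle+Q(\Delta_k)+2\langle(A-A_k)\delta_k,\Delta_k\rangle\le-\tfrac\kappa2|\Delta_k|^2+2|A-A_k||\delta_k||\Delta_k| .$$
Young's inequality finishes the proof. $\square$

We also use two facts about null sets.

**(N1)** Suppose a quadratic form is negative at a vector $e$ and nonnegative on all differences of points of a set $W$. These differences avoid an open cone around $\pm e$. Hence $W$ lies in a Lipschitz graph over $e^\perp$ and is null.

**(N2)** By Eq. (4), $|\delta_{k+1}|\ge(1-\eta\Lambda L)|\delta_k|$. Thus $x_0$ is a Lipschitz function of $x_k$ for each $k$, and the initial points of runs that ever meet a given null set form a null set.

**Sufficiency in Theorem 4.1.** Here $\mathcal C=\mathbb R^d$. Let $x^*$ be a strict saddle with Hessian $A^*$, and let $\gamma$ be the smallest modulus of a negative eigenvalue of $A^*$. For small $\varepsilon<\min(\gamma,\kappa/2)$, put $A=A^*+\varepsilon I$. Choose an open ball $U$ around $x^*$ on which $|\nabla^2f-A^*|\le\varepsilon$.

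Take two runs that stay in $U$, and suppose $Q(\delta_k)<0$. Every eigenvalue $\lambda$ of $A^*$ satisfies $\lambda^2\ge-\gamma\lambda$, so
$$|A^*\delta_k|^2\ge-\gamma\langle\delta_k,A^*\delta_k\rangle\ge\gamma\varepsilon|\delta_k|^2 .$$
Strong monotonicity gives $|\Delta_k|\ge\eta\mu|A_k\delta_k|\ge\eta\mu(\sqrt{\gamma\varepsilon}-\varepsilon)|\delta_k|$. By Lemma A.1,
$$Q(\delta_{k+1})-Q(\delta_k)\le-\Big(\tfrac\kappa4\eta^2\mu^2(\sqrt{\gamma\varepsilon}-\varepsilon)^2-\tfrac{16}\kappa\varepsilon^2\Big)|\delta_k|^2 .$$
The bracket is positive for small $\varepsilon$. Hence $Q(\delta_{k+1})\le(1+c')Q(\delta_k)$ for a constant $c'>0$, and $Q(\delta_k)\to-\infty$. This is impossible because $U$ is bounded.

Therefore $Q(\delta_0)\ge0$. Since $A$ has a negative eigenvalue, (N1) shows that the points whose runs stay in $U$ form a null set. Countably many such balls cover all strict saddles. A run that converges to a strict saddle eventually stays in one of them, so (N2) concludes the proof. $\square$

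**Proof of Theorem 4.5.** Fix a strict saddle $x^*$ with Hessian $A^*$. Let $W$ be the set of initial points of runs that converge to a critical point $x_\infty$ with
$$|x_\infty-x^*|<\varepsilon,\qquad|x_k-x_\infty|\le\varepsilon/(k+1)\quad\text{for all }k.$$
For two such runs, choose $A=\int_0^1\nabla^2f(x_\infty'+t\delta_\infty)\,dt$. Both limits are critical, so $A\delta_\infty=0$ and $Q(\delta_k)\to0$. With $C$ a local Lipschitz constant of the Hessian,
$$|A-A_k|\le C\varepsilon/(k+1),\qquad|A-A^*|\le C\varepsilon .$$
Since $|\delta_k|\le|\delta_0|+\sum_{i<k}|\Delta_i|$, the discrete Hardy inequality gives
$$\sum_{k<N}\frac{|\delta_k|^2}{(k+1)^2}\le4|\delta_0|^2+4\sum_{k<N}|\Delta_k|^2 .$$
Sum Lemma A.1 over $k<N$. If $16C^2\varepsilon^2/\kappa\le\kappa/4$, the terms in $\Delta_k$ have a nonpositive sum. Letting $N\to\infty$ yields $-Q(\delta_0)\le16C^2\varepsilon^2|\delta_0|^2/\kappa$, and so
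$$\langle\delta_0,A^*\delta_0\rangle+\big(C\varepsilon+16C^2\varepsilon^2/\kappa\big)|\delta_0|^2\ge0 .$$
For small $\varepsilon=\varepsilon(x^*)$, (N1) shows that $W$ is null.

Cover the strict saddles by countably many balls $B(x^*,\varepsilon(x^*))$. A run that converges to a strict saddle at rate $o(1/k)$ has a tail that starts in one of the corresponding sets $W$. Now apply (N2). $\square$

## B Traps when the duality map is not Lipschitz

By homogeneity, the runs for $(f,\eta)$ are the runs for $(\eta f,1)$. In Appendices B and C we therefore set $\eta=1$ and make $L$ arbitrarily small. In this appendix, $T$ is not a single-valued Lipschitz map.

**Step 1: a direction of large curvature.** We claim that for every $K>0$ there are $g\ne0$, $v\in T(g)$, a unit vector $a\perp v$ and $r>0$ with
$$\Psi(g+ra)>\Psi(g)+Kr^2.\tag{5}$$
Suppose this fails for some $K$, and enlarge $K$ so that $\Psi\le K|\cdot|^2$. Given $g\ne0$, $v\in T(g)$ and $h$, write $h=bg+w$ with $b=\langle v,h\rangle/\|g\|_*^2$. Then $w\perp v$, and $|bg|+|w|\le C|h|$ for a constant depending only on the norm. Since $(1+b)v\in T((1+b)g)$,
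$$\Psi(g+h)\le(1+b)^2\Psi(g)+K|w|^2\le\Psi(g)+\langle v,h\rangle+C'|h|^2 .$$
Thus $\Psi$ is differentiable and Eq. (3) holds on $\mathbb R^d$. By Eq. (4), $T$ is Lipschitz, a contradiction.

**Step 2: a one-dimensional profile.** The convex function $\phi(\rho)=\Psi(g+\rho a)$ has subdifferential $\partial\phi(\rho)=\langle a,T(g+\rho a)\rangle$. We have $0\in\partial\phi(0)$, and by Eq. (5) every element of $\partial\phi(r)$ exceeds $Kr$. For $t\in J=(Kr/2,Kr)$, we can therefore define $\omega(t)$ as the smallest $\rho\in[0,r]$ with $t\in\partial\phi(\rho)$.

The function $\omega$ is nondecreasing and $\int_J\omega'\le r$. Hence $0\le\omega'\le4/K$ on a set of positive measure.

An almost everywhere differentiable function agrees with a $C^1$ function outside a set of arbitrarily small measure (Federer, 1969, Theorem 3.1.16). So there are $\tilde\omega\in C^1$ and $J'\subset J$ of positive measure on which $\tilde\omega=\omega$ and $0\le\tilde\omega'\le4/K$. Let $t_0\in J'$ be a density point. Since also $0\le\tilde\omega(t_0)/t_0\le2/K$, we can choose $\psi\in C^2(\mathbb R)$ with
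$$|\psi''|\le5/K,\qquad\psi'(0)=0,\qquad\psi''(0)<0,\qquad\psi'=\tilde\omega\ \text{ near }t_0 .$$
In particular, $\psi'=\omega$ on a set $J''\subset J$ of positive measure.

**Step 3: the objective.** Let $0<\varepsilon<\|g\|_*^{-2}$. Choose a smooth $F$ with $F'(0)=0$, $F''(0)>0$, $0\le F''\le\varepsilon$, and $F'(s)=1$ for large $s$. Set
$$f(x)=F(\langle g,x\rangle)+\psi(\langle a,x\rangle).$$
Then $L\le\varepsilon|g|^2+5/K$, which is arbitrarily small if we choose $K$ first and $\varepsilon$ second.

The vectors $g$ and $a$ are independent, because $\langle g,v\rangle>0=\langle a,v\rangle$. Hence the points $x_0$ with $t=\langle a,x_0\rangle\in J''$ and $\langle g,x_0\rangle$ large form a set of positive measure. At such a point, $\nabla f(x_0)=g+\omega(t)a$. By the definition of $\omega$, some $v_0\in T(\nabla f(x_0))$ has $\langle a,v_0\rangle=t$. So $x_1=x_0-v_0$ lies in $a^\perp$, and $\langle g,x_1\rangle>0$.

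On $a^\perp$ the gradient is $F'(\langle g,x\rangle)g$. The run can thus be continued inside $a^\perp$ by $x_{k+1}=x_k-F'(s_k)v$, where $s_k=\langle g,x_k\rangle$. The sequence $s_{k+1}=s_k-\|g\|_*^2F'(s_k)$ decreases to $0$. Therefore $x_k$ converges to a critical point with Hessian $F''(0)gg^\top+\psi''(0)aa^\top$, which is a strict saddle. $\square$

## C Traps when the duality map is not strongly monotone

This appendix completes Theorem 4.1 and proves Theorem 4.2.

Call $u\ne0$ *regular* if $T(u)$ is a single point and there is a symmetric $H(u)\succeq0$ such that every element of $T(u+h)$ equals $T(u)+H(u)h+o(|h|)$. By the theorems of Alexandrov and Mignot, almost every $u$ is regular (Rockafellar and Wets, 1998, Theorems 13.2 and 13.51). Homogeneity gives $H(tu)=H(u)$ for $t>0$, and $H(u)u=T(u)$.

### C.1 From contracting loops to an objective

Fix a symmetric matrix $A$, a vector $g$, and a bounded set $\Omega$ of regular points. Assume that some vector $\ell$ satisfies $\langle\ell,T(u)\rangle\ge1$ on $\Omega$.

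An *$\varepsilon$-loop* is a finite list $(u_i,A_i)_{i=1}^N$, with $u_i\in\Omega$ and $A_i$ symmetric, such that
$$|u_1-g|\le\varepsilon,\qquad|u_{i+1}-u_i+AT(u_i)|\le\varepsilon,\qquad|A_i-A|\le\varepsilon ,$$
where $u_{N+1}:=g$. The $u_i$ and $A_i$ will be the rescaled gradients and the Hessians along a run. The *monodromy* of the loop is
$$(I-H(u_N)A_N)\cdots(I-H(u_1)A_1).$$

Let $\mathcal G_\varepsilon$ be the closure of the set of finite products of monodromies of $\varepsilon$-loops. It is a closed semigroup.

**Lemma C.1.** Suppose $0\in\mathcal G_\varepsilon$ for every $\varepsilon>0$, and let $L>|A|$. Then there is $f\in C^2(\mathbb R^d)$ with $|\nabla^2f|\le L$, $\nabla f(0)=0$ and $\nabla^2f(0)=A$, such that all runs from some open ball converge to $0$.

Proof. *Choice of loops.* A concatenation of $\varepsilon$-loops is a $2\varepsilon$-loop. So for each $j\ge4$ there is a $(1/j)$-loop, of some length $N_j$, whose monodromy has norm less than $1/2$. Along this loop consider the recursion
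$$\xi_{i+1}\in\xi_i-T(u_i+A_i\xi_i)+T(u_i).\tag{6}$$
Its derivative at $0$ over one traversal is the monodromy. Put $r=1/(4|\ell|)$. There is $r_j\in(0,r]$ such that every solution with $|\xi_1|\le r_j$ stays within radius $r$ and ends with norm at most $|\xi_1|/2$.

*The reference run.* Traverse the $j$-th loop $n_j$ times, for $j=4,5,\dots$, and call the resulting infinite list $(u_k,A_k)$. Define scales $\rho_k$ that start at $1$, stay constant during each traversal, and are multiplied by $1-1/j$ after each traversal of loop $j$.

Stage $j$ contributes at most $jN_j$ times its initial scale to $\sum_k\rho_k$. We can therefore choose the $n_j$ successively so that
$$\sum_k\rho_k<\infty,\qquad(2/3)^{n_j}r_j\le r_{j+1}.$$
Set $g_k=\rho_ku_k$, $x_k=\sum_{i\ge k}T(g_i)$ and $x_\infty=0$. Then $x_{k+1}=x_k-T(g_k)$. For $k<l\le\infty$,
$$|\ell|^{-1}\sum_{k\le i<l}\rho_i\le|x_k-x_l|\le C\sum_{k\le i<l}\rho_i.\tag{7}$$
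Let $B_k$ be the closed ball of radius $r\rho_k$ around $x_k$, and let $B_\infty=\{0\}$. By Eq. (7), the radii of $B_k$ and $B_l$ sum to at most $|x_k-x_l|/2$.

*Interpolation.* Put $p_k=g_k-Ax_k$ and $\varphi_k=\sum_{i\ge k}\langle p_i,x_i-x_{i+1}\rangle$, with $p_\infty=0$ and $\varphi_\infty=0$. The loop conditions give
$$p_{k+1}-p_k=g_{k+1}-g_k+AT(g_k)=o(\rho_k),$$
including at the junctions between traversals. By Eq. (7), uniformly in $l>k$ as $k\to\infty$, we get $p_l-p_k=o(|x_l-x_k|)$ and
$$\varphi_l-\varphi_k-\langle p_k,x_l-x_k\rangle=\sum_{k\le i<l}\langle p_i-p_k,x_{i+1}-x_i\rangle=o(|x_l-x_k|^2).$$
Define $q_\infty=0$ and
$$q_k(x)=\varphi_k+\langle p_k,x-x_k\rangle+\tfrac12\langle x-x_k,(A_k-A)(x-x_k)\rangle .$$
Let $x\in B_k$, $y\in B_l$ and $b\in\{0,1,2\}$. Since $A_k\to A$, the derivatives of order $b$ of $q_k-q_l$ at $x$ are $o(|x-y|^{2-b})$ as $\min(k,l)\to\infty$. Points of different balls can be close only if both indices are large.

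These are the hypotheses of the $C^2$ extension theorem of Whitney (1934) on the compact set $\bigcup_{k\le\infty}B_k$. It provides $\varphi\in C^2(\mathbb R^d)$ whose second-order Taylor polynomial at every point of $B_k$ is $q_k$.

The function $\varphi$ vanishes to second order at $0$. If $\chi$ is a bump function equal to one near $0$, the Hessian of $\chi(x/R)\varphi(x)$ thus tends to zero uniformly as $R\to0$. For small $R$, the function
$$f(x)=\tfrac12\langle x,Ax\rangle+\chi(x/R)\varphi(x)$$
has the required derivatives. For all large $k$ it satisfies $\nabla f(x)=g_k+A_k(x-x_k)$ on $B_k$.

*Attraction.* For large $k$, a step from $x_k+\rho_k\xi\in B_k$ leads to $x_{k+1}+\rho_k\xi'$, where $\xi'$ follows Eq. (6). Suppose $|\xi|\le r_j$ at the start of a traversal of loop $j$. The traversal and the subsequent change of scale multiply $|\xi|$ by at most $\frac12(1-1/j)^{-1}\le\frac23$.

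Hence a run that enters a late stage $j$ with $|\xi|\le r_j$ enters stage $j+1$ with $|\xi|\le r_{j+1}$. It stays in the balls $B_k$ forever and converges to $0$. $\square$

### C.2 Constructing contracting loops

**Lemma C.2.** Let $\mathcal G$ be a closed semigroup of $d\times d$ matrices. Assume:

- **(i)** There is a nonzero $\bar H\succeq0$ with $A\bar H=0$ such that $I-\bar HB\in\mathcal G$ for all small symmetric $B$.
- **(ii)** There are regular points $u^1,\dots,u^d$ whose images $T(u^i)$ span $\mathbb R^d$. Each $D_i=I-H(u^i)A$ is invertible, and $D_i-H(u^i)B\in\mathcal G$ for all small symmetric $B$.

Then $0\in\mathcal G$.

Proof. Let $c$ be a unit eigenvector of $\bar H$ with eigenvalue $\nu>0$, and put $P=I-cc^\top$. Then $Ac=0$, so $D_ic=c$.

By (i), $\exp(\bar HB)=\lim_N(I+\bar HB/N)^N$ lies in $\mathcal G$ for every symmetric $B$. Taking multiples of $cc^\top$ gives $P+tcc^\top\in\mathcal G$ for all $t>0$, and hence $P\in\mathcal G$. For $w\perp c$ and $B=(cw^\top+wc^\top)/\nu$, we have $\bar HBP=cw^\top$. Therefore
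$$P+cw^\top=\lim_{t\downarrow0}\,(P+t^{-1}cc^\top)\exp(t\bar HB)P\in\mathcal G .$$

Now fix $i$ and write $H=H(u^i)$. Choose a symmetric $B$ with $Bc=-(I-AH)u^i$, so that $-HBc=D_iT(u^i)$. Since $PD_ic=0$,
$$PD_i\big(P+T(u^i)w^\top\big)=\lim_{t\downarrow0}P(D_i-tHB)(P+t^{-1}cw^\top)\in\mathcal G.\tag{8}$$
Identify $c^\perp$ with the quotient $\mathbb R^d/\mathbb Rc$, on which each $D_i$ acts invertibly. There the matrix in Eq. (8) acts as $\delta\mapsto D_i(\delta+\langle w,\delta\rangle T(u^i))$.

Given $\delta_0\ne0$ in the quotient, consider
$$\delta_{k+1}=D_{i_k}\big(\delta_k+t_kT(u^{i_k})\big)$$
with free scalars $t_k$. The possible values of $\delta_k$ form an affine subspace. As long as it is proper, (ii) provides an index $i_k$ such that $T(u^{i_k})$ is not parallel to it, and its dimension then grows by one. So some choice of indices and scalars gives $\delta_{d-1}=0$.

While $\delta_k\ne0$, we can write $t_k=\langle w_k,\delta_k\rangle$ with $w_k\perp c$. Thus every vector of $c^\perp$ is annihilated by a product of matrices of the form (8).

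Starting from $P$, repeatedly multiply on the left by such a product that annihilates a nonzero vector of the current range. The range stays in $c^\perp$ and the rank drops each time, so we reach $0$. $\square$

**Lemma C.3.** Let $\Psi$ be differentiable at $g\ne0$. Assume:

- **(a)** There are regular points $u_j\to g$ such that $H(u_j)$ converges to a singular matrix $\bar H$.
- **(b)** For every neighborhood $U$ of $g$, the vectors $T(u)$ with $u\in U$ regular span $\mathbb R^d$.

Then the conclusion of Theorem 4.2 holds for this norm.

Proof. The map $T$ is continuous at $g$, so $\bar Hg=\lim H(u_j)u_j=T(g)\ne0$. Take a unit vector $e\in\ker\bar H$ and $A=-\gamma ee^\top$ with $0<\gamma<L$. Then $A\bar H=\bar HA=0$ and $AT(g)=0$. Let $\Omega$ consist of the regular points in a small ball around $g$, and take $\ell=2g/\|g\|_*^2$.

If $u$ is regular and close enough to $g$, and $|B|\le\varepsilon$, the single pair $(u,A+B)$ is an $\varepsilon$-loop. Taking $u=u_j$ and passing to the limit gives (i) for $\mathcal G_\varepsilon$. Assumption (b) gives (ii), because $\det(I-H(u)A)=1+\gamma\langle e,H(u)e\rangle>0$. Apply Lemmas C.2 and C.1. $\square$

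### C.3 Completion of Theorem 4.1

By Appendix B, it remains to treat a Lipschitz $T$ that is not strongly monotone. Then $H$ is bounded and is the weak derivative of $T$, so its smallest eigenvalue has infimum zero over the regular points. By homogeneity, the set
$$\mathcal N=\{g:\|g\|_*=1\text{ and (a) holds at }g\}$$
is nonempty and compact. Choose $g\in\mathcal N$ of maximal Euclidean length.

Suppose (b) fails at $g$. By continuity, some $w\ne0$ satisfies $\langle w,T(u)\rangle=0$ on a ball around $g$. In this ball $\Psi$ is constant along $w$, and $H(u)w=0$ at every regular point. Hence $g\pm tw\in\mathcal N$ for small $t$. One of these two vectors is longer than $g$, a contradiction. So Lemma C.3 applies. $\square$

### C.4 Proof of Theorem 4.2

**Spectral norm.** Take $g=E:=\binom{I_n}{0}$, near which $\Psi$ is smooth. For symmetric traceless $S\ne0$ and small $t$, we have $T(E+tES)=T(E)$. So $H(E)$ is singular, which gives (a).

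For $O\in SO(m)$ we have $T(OE)=nOE$. By analyticity, a linear functional that vanishes on these matrices for $O$ near $I$ vanishes for all $O\in SO(m)$. For $m\ge3$, the group $SO(m)$ spans $\mathbb R^{m\times m}$. Indeed, its span is an algebra containing all skew matrices, and their products generate every matrix unit. This gives (b).

**Nuclear norm.** Take $g=e_1e_1^\top$. Near $g$, the function $\Psi=\frac12\sigma_1^2$ is smooth and $T(G)$ is the best rank-one approximation of $G$. The identity $T(g+te_2e_2^\top)=g$ for small $t$ gives (a). The rank-one matrices near $g$ are fixed by $T$ and span the space, which gives (b).

**Polyhedral norms.** Here we use Lemmas C.1 and C.2 directly. For a vertex $v$ of the unit ball, let $C_v$ be the open convex cone of those $u$ for which $v$ is the unique maximizer of $\langle u,\cdot\rangle$ over the ball. On $C_v$ we have $T(u)=\|u\|_*v$ and $H(u)=vv^\top$.

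Fix $v$ and $g\in C_v$. Choose adjacent vertices $v_1,\dots,v_{d-1}$ that form a basis together with $v$. Define a symmetric $A$ by
$$Av=0,\qquad\langle v_i,Av_i\rangle=\gamma,\qquad\langle v_i,Av_j\rangle=2\gamma\quad(i\ne j).$$
Since $d\ge3$, the vector $v_1-v_2$ is available and shows that $A$ has a negative eigenvalue.

Choose $z_i$ whose only maximizing vertices are $v$ and $v_i$. It lies in the closures of both $C_v$ and $C_{v_i}$. The point $z_i'=z_i-\|z_i\|_*Av_i$ satisfies
$$\langle z_i',v-v_i\rangle=\gamma\|z_i\|_*>0 .$$
Fix $\gamma>0$ so small that $|A|<L$, every $z_i'$ lies in $C_v$, and every $I-v_iv_i^\top A$ is invertible. Let $\Omega$ be the part of $C_v\cup\bigcup_iC_{v_i}$ where $1/C\le\|u\|_*\le C$, for a large constant $C$. Define $\ell$ by $\langle\ell,v\rangle=\langle\ell,v_i\rangle=C$.

The single pairs $(g,A+B)$ are $\varepsilon$-loops with monodromy $I-vv^\top B$. This gives (i) with $\bar H=vv^\top$, and it gives the membership required in (ii) for $u^d=g$.

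For $i<d$, pick $u^i\in C_{v_i}$ within $\varepsilon/2$ of $z_i$ and so close to it that $u^i-AT(u^i)\in C_v$. Form a loop in three parts:

1. Walk from $g$ to within $\varepsilon/2$ of $z_i$, staying in $C_v$, in steps of length at most $\varepsilon$ and with matrix $A$.
2. Use the pair $(u^i,A+B)$.
3. Walk in the same way from $u^i-AT(u^i)$ back to $g$.

On $C_v$ we have $AT(u)=0$ and $H(u)A=0$. So this is an $\varepsilon$-loop, and its monodromy is $I-H(u^i)(A+B)$. This gives (ii). $\square$

## D A quartic trap for Muon

This appendix proves Theorem 4.4.

**Coordinates.** Let $E=\binom{I_n}{0}$. Let $\mathcal S$ be the space of symmetric traceless $n\times n$ matrices, and let $\mathcal Z=\{Z\in\mathbb R^{m\times n}:E^\top Z\text{ is skew}\}$. Denote the orthogonal projections onto these spaces by $[\cdot]_0$ and $\pi$. Every matrix has an orthogonal decomposition
$$X=sE+Z+ES,\qquad s\in\mathbb R,\quad Z\in\mathcal Z,\quad S\in\mathcal S .$$

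Let $K_0$ be the skew tridiagonal $n\times n$ matrix with ones above the diagonal. Let $Y_0\in\mathbb R^{(m-n)\times n}$ have a one in position $(1,1)$ and zeros elsewhere. Put $W_0=\binom{K_0}{Y_0}\in\mathcal Z$ and define
$$\mathsf B:\mathcal S\to\mathcal Z,\qquad\mathsf BS=\pi(W_0S),\qquad\text{with adjoint}\quad\mathsf B^*V=[W_0^\top V]_0 .$$
If $\mathsf BS=0$, then $Se_1=0$ and $SK_0=-K_0S$. So $SK_0^je_1=0$ for all $j$. The vectors $K_0^je_1$ span $\mathbb R^n$, hence $S=0$ and $\mathsf B$ is injective.

Set $\mathsf C=\mathsf B(\mathsf B^*\mathsf B)^{-1}$. Then $\Pi=\mathsf C\mathsf B^*=\mathsf B\mathsf C^*$ is the orthogonal projection onto the range of $\mathsf B$.

**The objective.** For $s>0$ define rescaled coordinates $y=(z,\sigma)$ by
$$z=Z/s^2-\tfrac12W_0,\qquad\sigma=S/s^3+\tfrac16[W_0^\top W_0]_0 ,$$
and put
$$\Phi(y)=\langle W_0,z\rangle+\tfrac12\langle z,(3I-28\Pi)z\rangle-16\langle z,\mathsf C\sigma\rangle .$$
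The function $s^5\Phi(y)$ is a polynomial in $(s,Z,S)$. Its monomials have the types $ZS$, $sZZ$, $s^2S$, $s^3Z$ and $s^5$. Let $b$ be the coefficient of $s^5$, and define
$$f(X)=\tfrac n3s^3+s^5\big(\Phi(y)-b\big)+b'|X|^4 .$$
This polynomial has degree four and is coercive for large $b'$. Its lowest-order part is $-16\langle Z,\mathsf CS\rangle$, a nonzero indefinite quadratic form. So $0$ is a strict saddle.

For given $s>0$, every matrix can be written uniquely as $s^2(ER+sV)$ with $R$ symmetric and $V\in\mathcal Z$. We have $\nabla f=\frac1n(\partial_sf)E+\nabla_Zf+E\nabla_Sf$. For bounded $y$, differentiation gives
$$\nabla f(X)=s^2(ER+sV),\qquad(R,V)=\Gamma(y)+O(s),\tag{9}$$
where
$$\Gamma(y)=(I+\nabla_\sigma\Phi,\ \nabla_z\Phi)=\big(I-16\mathsf C^*z,\ \ W_0+(3I-28\Pi)z-16\mathsf C\sigma\big).$$

**The polar factor.** Let $R$ be near $I$, let $V$ be bounded, and let $s$ be small. Both factors in the polar decomposition $ER+sV=UJ$ are smooth in $(R,V,s)$, and they equal $E$ and $R$ at $s=0$. Write
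$$U=E+sW+O(s^2),\qquad J=R+sJ_1+O(s^2),$$
with $J_1$ symmetric. From $U^\top U=I$ we get $W\in\mathcal Z$. Comparing first-order terms gives $V=WR+EJ_1$, and hence
$$\pi(WR)=V.\tag{10}$$
For $R$ near $I$, this determines $W=W(R,V)$ smoothly, with $W(I,V)=V$.

The identity $U^\top U=I$ also says that the symmetric part of $E^\top(U-E)$ equals $-\frac12(U-E)^\top(U-E)$. The three components of $U$ are therefore
$$1+O(s^2),\qquad sW+O(s^2),\qquad-\tfrac12s^2[W^\top W]_0+O(s^3).\tag{11}$$

Consider a step $X^+=X-\tau s(U+\alpha X)$ with $0<\tau=O(s)$. The components of $\alpha X$ are $O(s)$, $O(s^2)$ and $O(s^3)$. Dividing the new $Z$ and $S$ by $(s^+)^2$ and $(s^+)^3$, we obtain
$$s^+=s\big(1-\tau+O(\tau s)\big),\qquad y^+=y+\tau\big(F(y,W)+O(s)\big),\tag{12}$$
where
$$F(y,W)=\Big(2z+W_0-W,\ \ 3\sigma+\tfrac12[W^\top W-W_0^\top W_0]_0\Big).$$

**Stability in the rescaled coordinates.** Let $\bar F(y)=F(y,W(\Gamma(y)))$. Since $\Gamma(0)=(I,W_0)$, we have $\bar F(0)=0$. Linearizing Eq. (10) at this point gives
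$$\delta W=\delta V-\mathsf B\,\delta R=(3I-12\Pi)z-16\mathsf C\sigma .$$
The linearization of $\bar F$ is $(2z-\delta W,\ 3\sigma+\mathsf B^*\delta W)$. Replace $\sigma$ by $\zeta=\mathsf C\sigma$, which ranges over the range of $\Pi$. The linearization becomes
$$(z,\zeta)\mapsto\big((12\Pi-I)z+16\zeta,\ \ -9\Pi z-13\zeta\big).$$
On $\ker\Pi$ it equals $-I$. On the pair $(\Pi z,\zeta)$ it acts by
$$\begin{pmatrix}11&16\\-9&-13\end{pmatrix},$$
which has trace $-2$ and determinant $1$. So all eigenvalues equal $-1$.

By Lyapunov's theorem, there are an inner product $\langle\cdot,\cdot\rangle_\circ$ and constants $c,r>0$ with
$$\langle y,\bar F(y)\rangle_\circ\le-c|y|_\circ^2\qquad\text{for }|y|_\circ\le r.\tag{13}$$
We shrink $r$ so that on this ball the first component of $\Gamma(y)$ is within $1/10$ of $I$ and lies well inside the region where Eq. (10) is solvable.

**The discrete dynamics.** Fix $\eta$, $\beta$ and $\alpha$. The implied constants below may depend on them. Put $\bar M_k=M_k/(1-\beta^{k+1})$, which has the same polar factor as $M_k$. Then $\bar M_0=\nabla f(X_0)$ and
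$$\bar M_k=\beta_k\bar M_{k-1}+(1-\beta_k)\nabla f(X_k),\qquad\beta_k=\frac{\beta(1-\beta^k)}{1-\beta^{k+1}}\in[0,\beta].$$
Write $\bar M_k=s_k^2(ER_k+s_kV_k)$ and $\theta_k=(R_k,V_k)$. We choose $\varepsilon$ small, then $\bar s$ small, and show by induction that
$$0<s_k\le\bar s,\qquad|y_k|_\circ\le r,\qquad|\theta_k-\Gamma(y_k)|\le\varepsilon.\tag{14}$$
By Eq. (9), this holds at $k=0$ on the open set $\{0<s_0<\bar s,\ |y_0|_\circ<r\}$.

Assume Eq. (14) at step $k$. Then $\|M_k\|_{\rm nuc}=\Theta(s_k^2)$, so Eq. (12) applies with
$$\tau_k=\eta\|M_k\|_{\rm nuc}/s_k=\Theta(s_k),\qquad W=W(\Gamma(y_k))+O(\varepsilon).$$
We check the three conditions in turn.

1. We have $s_{k+1}=s_k-\Theta(s_k^2)\in(0,\bar s]$.
2. By Eq. (13), for small $\varepsilon$ and $\bar s$,
$$|y_{k+1}|_\circ^2\le(1-2c\tau_k)|y_k|_\circ^2+O\big(\tau_k(\varepsilon+\bar s)\big)\le r^2 .$$
3. Expressing $\bar M_k$ at scale $s_{k+1}$ changes $\theta_k$ by $O(s_k)$, and $\Gamma(y_{k+1})-\Gamma(y_k)=O(s_k)$. With Eq. (9), for small $\bar s$,
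$$|\theta_{k+1}-\Gamma(y_{k+1})|\le\beta\varepsilon+O(\bar s)\le\varepsilon .$$

This closes the induction. Since $1/s_{k+1}-1/s_k=\Theta(1)$, we get $|X_k|=\Theta(s_k)=\Theta(1/k)$. The matrices $\bar M_k/s_k^2$ and $\nabla f(X_k)/s_k^2$ stay within $1/3$ of $E$, so their condition numbers are at most $2$. This proves part 1.

**The flow.** On $\{0<s\le\bar s,\ |y|_\circ\le r\}$ the vector field $-\operatorname{polar}(\nabla f)$ is smooth. Equations (9) and (11) give
$$\dot s=-1+O(s^2),\qquad s\dot y=\bar F(y)+O(s).$$
By Eq. (13), for small $\bar s$ the field points inward along $|y|_\circ=r$. Every solution that starts in this region therefore stays in it until $s$ reaches $0$. This happens in finite time, and $|X|=O(s)$ throughout, which proves part 2. $\square$
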